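# Graph Conditions for Convergent Delayed State and Input Reconstruction in Compartmental Networks with Symmetric Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a delayed filter can recover the state and the unknown inputs of a linear system depends on its invariant zeros. In a compartmental network these zeros move with the flow coefficients, whereas sensors are placed from the graph. We determine which placements admit a convergent filter regardless of the coefficients. We treat lossy discrete-time networks with symmetric two-way exchange and with one-way flows that lie on no cycle, in which each input enters, and each sensor reads, one compartment. With as many sensors as inputs, three combinatorial conditions are necessary and sufficient for a convergent filter to exist for all coefficients. No zero then exceeds the spectral radius of the plant in modulus. With more sensors than inputs, we give a necessary and sufficient graph condition for almost all coefficients, and show that the question for all coefficients is coNP-hard.

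## 1. Introduction

Heat sources in a building and discharges into connected basins are inputs that are rarely measured where they act. Recovering them amounts to estimating $x_k$ and $e_k$ in

$$x_{k+1}=Ax_k+He_k,\qquad y_k=Cx_k, \tag{1.1}$$

from the model and the outputs. When the sensors are far from the sources, the estimates are necessarily delayed.

The subject began with delayed inversion [2] and unknown-input observers [3], followed by unbiased minimum-variance filters [4, 5] and delayed observers [6]. Chavan and Palanthandalam-Madapusi [1] gave a simple delayed filter and tied its convergence to the invariant zeros for square systems. They showed on a chain of compartments that the sensor locations fix the delay, and left convergence for non-square systems to future work. For given matrices, existence and stability of such filters can be tested algebraically [6, 7]. The example in [1] raises a further question: when do the sensor locations also guarantee convergence?

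Structured-system theory counts the generic zeros [8] and gives graph conditions for state and input observability [9, 10]. It does not locate the zeros that are present, and the chain in [1] already has two. The closest earlier results concern one input and one output [11, 12]. They show that a unique input–output path gives minimum phase, and that a strong long path competing with a weak short one can destroy it. We know of no earlier necessary and sufficient graph condition.

This paper makes three contributions for the networks of Definition 2.1. First, it gives such a condition for square systems with any number of inputs. One part of it is unexpected: a connection used by no system of disjoint input–sensor paths can destroy convergence. Second, it shows that the condition bounds all zeros by the spectral radius of $A$. Third, it settles the non-square case for almost all coefficients.

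Several ideas have precedents. Our sign condition is the sign-nonsingularity of Pólya's permanent problem [13], and our configurations extend the monomer–dimer coverings of [14]. Nonvanishing on a sector is known to force short exchanges between the terms of a polynomial [15]. Lemma 4.1 goes in the opposite direction, in the spirit of the edge theorem [16] and of ray-nonsingular matrices [17].

## 2. Reconstruction in Compartmental Networks

**Definition 2.1.** A *network* is a directed graph without self-arcs on a set $V$ of $n$ compartments, with a set $U$ of $p\ge1$ inputs and a set $Y$ of $l$ sensors. A *channel* is a pair of opposite arcs. We assume that every arc on a directed cycle belongs to a channel. The set $\mathcal A$ consists of the matrices $A$ such that:

- the diagonal is positive and every column sum is less than one;
- for $u\ne v$, $A_{vu}>0$ if $u\to v$ is an arc, and $A_{vu}=0$ otherwise;
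- $A_{uv}=A_{vu}$ on every channel.

The matrices $H$ and $C$ consist of the columns $U$ and the rows $Y$ of the identity.

The set $\mathcal A$ is open and convex in its linear span, and "almost all" refers to Lebesgue measure there. Write

$$M(z)=(zI-A)[V\setminus U,\;V\setminus Y] \tag{2.1}$$

for the submatrix with the indicated rows and columns. The Rosenbrock matrix of (1.1) has rank $p+l+\operatorname{rank}M(z)$. We call $z$ a *zero* if $M(z)$ lacks full column rank, and we call $A$ *strongly detectable* if there is no zero with $|z|\ge1$.

Strong detectability is exactly what convergence requires. If it holds, there is a linear observer with finite delay whose error is independent of $e$ and tends to zero [6]. The inputs then follow from $e_k=H^{\rm T}(x_{k+1}-Ax_k)$. If it fails, some nondecaying trajectory has zero output, so no estimator converges at any delay. The filter is allowed to depend on $A$.

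### 2.1 Linkings, Configurations and Moves

A *linking* is a set of $p$ vertex-disjoint directed paths from $U$ to $Y$. A path may be a single compartment. The *length* of a linking is its number of arcs.

Let $\mathcal B$ be the bipartite graph of $M$. It has a column node $u^+$ for each $u\notin Y$ and a row node $v^-$ for each $v\notin U$. An arc $u\to v$ gives the edge $u^+v^-$ when both nodes exist. Each $v\notin U\cup Y$ gives an edge $v^+v^-$, called its *loop*.

Let $l=p$ and order $U$ and $Y$. The *sign* of a linking is the sign of the bijection $U\to Y$ that it induces. A perfect matching of $\mathcal B$ consists of a linking together with directed cycles and loops covering the other compartments. Grouping the terms of the determinant by their linking gives the standard expansion

$$f(z):=\det M(z)=\pm\sum_P\operatorname{sgn}(P)\,w(P)\det\big((zI-A)[V\setminus P]\big), \tag{2.2}$$

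where $w(P)$ is the product of the coefficients on $P$.

**Definition 2.2.** Let $l=p$. A *configuration* is a perfect matching of $\mathcal B$ whose directed cycles all have length two. These cycles are its *dimers*. A linking, with loops on the compartments it misses, is a configuration without dimers. A *move* is a single cycle of $\mathcal B$ that is the symmetric difference of two configurations.

Thus the loops on a move are the compartments left uncovered by paths and dimers in exactly one of the two configurations.

An arc is *active* if some linking uses it. A compartment is *avoidable* if some linking misses it. The active arcs and the loops of avoidable compartments form a spanning subgraph $\mathcal B_0$ of $\mathcal B$. Its connected components are the *stages*.

### 2.2 Main Result

Consider the following conditions on a square network.

- **(C1)** A linking exists, and all linkings have the same length.
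- **(C2)** All linkings have the same sign.
- **(C3)** No move contains more than four loops.

We also need a weaker form of (C2).

- **(C2′)** If a stage contains a loop, then any two linkings that differ only inside that stage have the same sign.

Now let $l$ be arbitrary and suppose that a linking exists. A *bottleneck* is a set $S$ of $p$ compartments meeting every path from $U$ to $Y$. It *cuts off* those compartments outside $S$ from which every path to $Y$ meets $S$. Section 5 shows that one bottleneck $Y^*$ cuts off everything that any bottleneck does. The *core* is the square network induced on $Y^*$ and the compartments it cuts off, with inputs $U$ and sensors $Y^*$. A square network is its own core.

**Theorem 2.1.** *Consider a network as in Definition 2.1, and let $\rho(A)$ denote the spectral radius.*

*i) Let $l=p$. Every $A\in\mathcal A$ is strongly detectable if and only if (C1), (C2) and (C3) hold. In that case every zero satisfies $|z|\le\rho(A)$.*

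*ii) Let $l$ be arbitrary. Almost every $A\in\mathcal A$ is strongly detectable if and only if a linking exists and the core satisfies (C1), (C2′) and (C3). In that case, for almost every $A$, every zero satisfies $|z|\le\rho(A)$. Otherwise strong detectability fails on a nonempty open subset of $\mathcal A$.*

### 2.3 Structure of Networks with Equal Linking Lengths

Let $\Gamma$ be a connected bipartite graph in which every edge lies in a perfect matching. Every stage is such a graph. We use three classical facts.

- **(F1)** Deleting any row node and any column node leaves a graph with a perfect matching. Moreover, contracting a perfect matching and directing the other edges from column to row gives a strongly connected digraph [18, Ch. 4].
- **(F2)** Any two edges lie on a cycle that is the symmetric difference of two perfect matchings [19], [18, §5.4].
- **(F3)** The determinant with independent indeterminates on the edges is irreducible [20, Ch. 9].

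In this subsection $l=p$ and (C1) holds.

**Lemma 2.1.** *The nodes of $\mathcal B$ can be given levels $h$ such that $h(u^+)=h(v^-)$ for every active arc $u\to v$, and $h(v^+)\ge h(v^-)+1$ for every loop, with equality if $v$ is avoidable. Hence the active arcs contain no directed cycle, and the perfect matchings of $\mathcal B_0$ are exactly the linkings. If no move between two linkings has more than four loops, then each stage has at most three levels.*

**Proof.** By (C1), the perfect matchings with the most loops are exactly the linkings. An optimal dual solution of this assignment problem gives $h$, and complementary slackness gives the equalities.

Within a stage, the level changes only along loops, and then by one. If there are four or more levels, apply (F2) to a lowest and a highest loop. The resulting move crosses at least three gaps between levels, each at least twice, so it has at least six loops. ∎

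A channel between avoidable compartments is *inner* if their loops lie in the same stage, and *cross* otherwise. Both arcs of a cross channel are inactive. Let $\mathcal B_1$ be $\mathcal B_0$ together with the arcs of all inner and cross channels. It contains every perfect matching of $\mathcal B$.

Let $\mathcal K$ be the multigraph whose vertices are the stages and whose edges are the cross channels. A *block* of $\mathcal K$ is a bridge or a maximal set of edges any two of which lie on a common cycle.

**Lemma 2.2.**

*i) Every inner channel has exactly one active arc.*

*ii) The channels of a block $K$ meet each stage in at most one compartment. After they are deleted from $\mathcal B_1$, their compartments lie in different connected components.*

*iii) Suppose that each stage has at most three levels. Then, in any perfect matching, a directed cycle of length at least three uses only cross channels. In particular, the inactive arc of an inner channel occurs only together with its reverse.*

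**Proof.** An inactive arc in a perfect matching cannot lie on the linking. It therefore lies on a directed cycle of avoidable compartments.

i) Let the arc $a\to b$ of an inner channel be inactive. By (F1), it lies in a perfect matching whose other edges are in $\mathcal B_0$. Thus an active path leads from $b$ to $a$. Since the active arcs are acyclic, the two arcs can be neither both inactive nor both active.

ii) Take a cycle of $\mathcal K$ that enters the stage $\Gamma_i$ at $a_i$ and leaves it at $b_i$. By (F1), the arcs $b_i\to a_{i+1}$ extend to a perfect matching whose other edges are in $\mathcal B_0$. The directed cycle through $a_i$ follows active arcs in $\Gamma_i$ until it reaches $b_i$. Reversing the cycle of $\mathcal K$ gives an active path from $b_i$ to $a_i$ as well. Hence $a_i=b_i$, which proves the first claim. The second holds because deleting the edges of a block separates its vertices.

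iii) By ii), a cycle that uses a cross channel stays in the block of that channel. Suppose instead that a cycle $\gamma$ of length at least three uses only inner channels. By i), it alternates between $m$ lower and $m$ upper compartments of one stage. Its channels have $2m$ active arcs, all directed upward.

Take a linking disjoint from $\gamma$ and form the strongly connected digraph of (F1). Choose a spanning out-tree and a spanning in-tree rooted at a lower compartment of $\gamma$. Together they contain at most $m+(m-1)$ of the $2m$ arcs. So one of these arcs, say $a\to b$, is bypassed by another directed path from $a$ to $b$.

Switching along this path and $b\to a$ gives a perfect matching that omits $a\to b$ and whose only inactive arc is $b\to a$. This matching must contain an active path from $a$ to $b$. Since $h(a^+)=h(b^-)$, that path is the single arc $a\to b$, a contradiction. ∎

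## 3. Necessary Conditions for Convergence

In this section $l=p$. We repeatedly use that a root of a nonzero polynomial moves only slightly under a small change of its coefficients. We also use that the common real zeros of polynomials without a common factor have codimension at least two, and so cannot disconnect an open convex set.

**Lemma 3.1.** *If (C2) fails, some $A\in\mathcal A$ is not strongly detectable. If (C1) fails, or if (C1) holds and (C2′) fails, then strong detectability fails on a nonempty open set.*

**Proof.** Without a linking, $f\equiv0$. Given a linking $P$, let the coefficients of all arcs other than those of $P$ and their reverses tend to zero. By (2.2),

$$f(z)\to\pm\operatorname{sgn}(P)w(P)\prod_{v\notin P}(z-A_{vv}). \tag{3.1}$$

If two signs occur, $f(2)$ changes sign on $\mathcal A$ and therefore vanishes somewhere.

Suppose that two lengths occur. Write $f=c(A)g(z,A)$, where the coefficients of $g$ as a polynomial in $z$ have no common factor. The set of $A$ with $g(\cdot,A)\not\equiv0$ is connected. By (3.1), the number of roots of $g$ in $|z|<2$ is not constant on it. Hence at some point of this set $g$ has a root on $|z|=2$, and nearby matrices have a zero with $|z|>1$.

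Finally, assume (C1) and multiply all off-diagonal coefficients by $\varepsilon\to0$. After normalization, $f$ tends to the product of the determinants $f_\Gamma(z)$ of the stages. These depend on disjoint sets of coefficients.

Let $\Gamma$ violate (C2′). Then $f_\Gamma(2)$ takes both signs, is irreducible by (F3), and involves some $A_{vv}$. The leading coefficient of $f_\Gamma$ is a nonzero polynomial that involves no $A_{vv}$, so the two polynomials are coprime. Along a path avoiding their common zeros we find a point with $f_\Gamma(2)=0$ and $f_\Gamma\not\equiv0$. Choose the other factors nonzero. The root then persists for small $\varepsilon$, and on a neighborhood. ∎

**Lemma 3.2.** *If (C1) holds and (C3) fails, then strong detectability fails on a nonempty open set.*

**Proof.** We construct a matrix $\Lambda$ with positive column sums whose off-diagonal entries are nonpositive, supported on arcs, and symmetric on channels. It will have the property that

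$$\varphi(s)=\det\big((sI+\Lambda)[V\setminus U,V\setminus Y]\big)$$

is a nonzero polynomial with a root in $\operatorname{Re}s>0$. This suffices. Arcs of weight zero can then be given small weights, and for small $\tau>0$ the matrix $A=I-\tau\Lambda\in\mathcal A$ has a persistent zero $1+\tau s$ outside the unit circle.

*Step 1: choice of a move.* By (C1), the numbers of loops in any two configurations have the same parity. So every move has an even number of loops, and some move has at least six. If there is such a move between two linkings, take it. Otherwise each stage has at most three levels, and we take such a move with the fewest dimers in its two configurations.

Call the move $\Omega=N\triangle N'$. Let $\mathcal D$ be the set of dimers of $N$ and $N'$. Let $\mathcal B^\circ$ be $N\cup N'$ together with the loops of the compartments of $\mathcal D$. The rest of this step is needed only when $\mathcal D\ne\emptyset$.

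Both arcs of every dimer lie on $\Omega$. Indeed, a common dimer could be replaced by loops in both configurations. If just one arc of a dimer lay on $\Omega$, replacing the dimer by loops would give a move with two more loops and fewer dimers.

The dimers form disjoint paths, since a cycle of dimers would supply whole components of $\Omega$ without loops. By Lemma 2.2 iii), an inactive arc therefore occurs in a perfect matching of $\mathcal B^\circ$ only together with its reverse.

Let $ab$ be a dimer, say of $N$. Its two arcs belong to the same alternating class of $\Omega$. Deleting them therefore leaves a path $B_a$ from $a^-$ to $a^+$ and a path $B_b$ from $b^-$ to $b^+$.

No other dimer has one arc on each path. If one did, replace $ab$ by loops in $N$, and switch either along $B_a$ and the loop of $a$, or along $B_b$ and the loop of $b$. One of the two resulting matchings would contain an inactive arc without its reverse.

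Thus the two arcs of $ab$ separate their component of $\mathcal B^\circ$ into two parts, each with equally many rows and columns. A perfect matching of $\mathcal B^\circ$ uses both arcs or neither. In particular, no linking contained in $\mathcal B^\circ$ uses an arc of $\mathcal D$.

*Step 2: isolating $\mathcal B^\circ$.* Let $\Lambda^0=\operatorname{diag}(\ell_v)+\alpha L$, where $\ell_v,\alpha>0$ and $L$ is the graph Laplacian of $\mathcal D$. Give the other arcs of $N\cup N'$ arbitrary positive weights $\hat w$. These arcs are active, so no two are opposite. Let $M^\circ(s)$ be the matrix supported on $\mathcal B^\circ$ with entries $-\hat w$ on these arcs and the entries of $sI+\Lambda^0$ elsewhere. We claim that $\det M^\circ$ is a limit of scalar multiples of admissible polynomials $\varphi$.

For each avoidable $v$ there is a set $J_v$ of active arcs, none in $\mathcal D$, with the following property. Every linking that misses $v$ uses exactly one more arc of $J_v$ than every linking through $v$. If $\mathcal D=\emptyset$, take all active arcs that do not enter $v$.

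Otherwise $v^-$ is at the bottom level of its stage or $v^+$ is at the top. In the first case, take the arcs at that bottom level which do not enter $v$. The bottom column nodes belong to unavoidable compartments. Hence these arcs are in no dimer, and every linking uses the same number of bottom arcs. The second case is symmetric.

Give each arc carrying $\hat w$ the weight $\varepsilon\hat w$. For every avoidable $v$ whose loop is outside $\mathcal B^\circ$, multiply the weights in $J_v$ by $\varepsilon^n$. Copy these weights to the reverse arcs of channels, and subtract the resulting matrix from $\Lambda^0$ to obtain $\Lambda$. Its column sums are positive for small $\varepsilon$.

Up to a common power of $\varepsilon$, a linking of nonzero weight has weight of order $\varepsilon^{nm-j}$. Here $m$ counts its loops outside $\mathcal B^\circ$, and $j<n$ counts its arcs in $\mathcal D$. By Step 1, $m=0$ implies $j=0$. So exactly the linkings contained in $\mathcal B^\circ$ survive in (2.2). Since $\Lambda\to\Lambda^0$, the claim follows.

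*Step 3: a root in the right half-plane.* Take $\ell_v$ constant on each path of $\mathcal D$. Up to sign, the coefficient of $\alpha^{|\mathcal D|}$ in $\det M^\circ$ is the determinant obtained by setting $\alpha=0$ and adding together the rows, and the columns, of each such path. It governs the limit $\alpha\to\infty$.

Merging one dimer $ab$ joins $B_a$ and $B_b$ into a single cycle. No other dimer straddles these two paths, so the operation can be repeated. Thus $\Omega$ becomes a single cycle with at least six loops. If the loop of a merged compartment is not on this cycle, remove it in the limit by scaling up the two arc weights in its row.

Apart from the factors contributed by $N\cap N'$, the remaining determinant is a nonzero multiple of

$$\prod_{v\in S}(s+\ell_v)\pm\kappa\prod_{v\in S'}(s+\ell_v),\qquad |S|\ge3, \tag{3.2}$$

where $S\cap S'=\emptyset$ and $\kappa>0$ can be chosen freely.

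Put $\ell_v=1$ on $S$, and take $\ell_v$ large on $S'$. As $s$ moves from $1$ to $1+10i$, the argument of the ratio of the two products moves from $0$ to more than $\pi$. For either sign, some $\kappa$ therefore makes the nonzero polynomial (3.2) vanish on this segment. This root persists as the limits are undone in reverse order. ∎

## 4. Square Systems: Sufficient Conditions for Convergence

The terms of (2.2) need not lie in a common half-plane. The next lemma shows that, when the magnitudes of the entries are free, it is enough to compare neighboring terms.

**Lemma 4.1.** *Let a bipartite graph have a perfect matching, and put the entry $w_e\exp(i(\theta_e+t\theta_e'))$ on each edge $e$, where $w_e>0$ and $0\le t\le1$. Suppose that all terms of the determinant have the same argument at $t=0$. Suppose also that, for every $t$, the terms of two perfect matchings differing by a single cycle never have a negative real ratio. Then the determinant is nonzero for all $w$ and $t$.*

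**Proof.** Use induction on the number of edges. By deleting unused edges and factoring, we may assume that the graph is connected and that every edge lies in a perfect matching. A single edge is trivial. Otherwise every edge is also missed by some perfect matching. Let $T$ be the set of $t$ for which some positive $w$ gives determinant $\Delta=0$. Then $0\notin T$.

The set $T$ is closed. Positive row and column scalings make $w$ doubly stochastic [21], and preserve singularity. A limit of such matrices is doubly stochastic, so its support contains a perfect matching. By induction, a singular limit must have full support.

The set $T$ is also open. At a singular point,

$$\Delta_e:=w_e\,\partial\Delta/\partial w_e=-\Delta|_{w_e=0}\ne0$$

by induction. The adjugate thus has rank one. Hence $\Delta_e=m_{ij}y_ix_j$ for the entry $m_{ij}$ on $e$, with all $y_i$ and $x_j$ nonzero.

Suppose that all $\Delta_e$ lie on one real line through the origin. Then the terms of the determinant also lie on one such line. They sum to zero, so two of them point in opposite directions. Switching the cycles of their symmetric difference one at a time produces a forbidden pair.

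The numbers $\Delta_e$ therefore span $\mathbb C$ over $\mathbb R$, and the implicit function theorem gives singular points for all nearby $t$. Being open, closed and proper, $T$ is empty. ∎

Dimers need a further argument, because there the magnitudes do matter. Fix $|\zeta|=1$. By Thales' theorem there is an open sector $Q$ of angle $\pi/2$, with apex at the origin, that contains $\zeta-t$ for all $-1<t<1$. Let $\overline Q$ be its closure and put $Q^*=\mathbb C\setminus(-\overline Q)$. This is the open sector of angle $3\pi/2$ with the same bisector. Both $Q$ and $Q^*$ are preserved by adding elements of $\overline Q$. Moreover, for complex $x_1,x_2$,

$$\zeta(|x_1|^2+|x_2|^2)-2\operatorname{Re}(\bar x_1x_2)=\tfrac{\zeta-1}{2}|x_1+x_2|^2+\tfrac{\zeta+1}{2}|x_1-x_2|^2\in\overline Q. \tag{4.1}$$

Assume (C1), (C2′) and (C3). In $\mathcal B_1$, replace each stage without loops by one of its perfect matchings, and call the result $\mathcal B_2$. By (C2′), all linkings in $\mathcal B_2$ have the same sign. A *reduction* is a graph with a perfect matching that is obtained from $\mathcal B_2$ in one of two ways:

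- by deleting the channels of some blocks;
- by deleting all cross channels and then, from some inner channels, the inactive arc or both arcs.

A channel is *live* if both its arcs remain. We allow some avoidable compartments to be marked *heavy*. The *load* of a set of edges counts each heavy loop three times and each other loop once. Every move has even load.

**Proposition 4.1.** *Let $\mathcal R$ be a reduction in which every move between configurations of $\mathcal R$ has load at most four. Let $M$ be supported on $\mathcal R$, with negative entries $-w_{uv}$ on the arcs, equal on the two arcs of each live channel. Let the loop entries be*

$$\delta_v+\zeta\sum_{uv\ \mathrm{live}}w_{uv},$$

*where $\delta_v\in Q^*$ if $v$ is heavy and $\delta_v\in Q$ otherwise. Then $M$ is nonsingular.*

**Proof.** Use induction on the number of live channels, for all choices of heavy compartments at once.

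If there are none, every perfect matching is a linking. Rotate the $\delta_v$ linearly from the bisector of $Q$ to their given arguments. Initially all terms have the same argument, because the linkings have equal lengths and signs. Across a move of positive load, the argument changes by less than $\pi/4$ times the load, hence by less than $\pi$. Across a move of load zero it does not change. Lemma 4.1 applies.

Otherwise, let $K$ be a remaining block or, if there is none, a live inner channel. Suppose that $K$ is inner and its inactive arc lies in no perfect matching. Then we delete that arc, absorb $\zeta w$ into the two values $\delta_v$, and apply induction. Assume from now on that this is not the case.

Let $\mathcal R'$ be $\mathcal R$ without the arcs of $K$. It has a configuration containing the loops of all compartments of $K$. For a block, choose one independently in the different stages. For an inner channel, take a perfect matching containing its dimer and replace all cycles by loops.

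Let $\mathcal R''$ be the union of the perfect matchings of $\mathcal R'$. The compartments of $K$ lie in different components of $\mathcal R''$. For a block this is Lemma 2.2 ii), and for an inner channel it follows from (F1) and Lemma 2.2 iii). A directed cycle in a perfect matching can be replaced by loops, so it lies in one component. Configurations can therefore be chosen independently in the components of $\mathcal R''$.

Call $v\in K$ *tame* if it is not heavy and every move of $\mathcal R'$ through its loop has load two.

*At most one compartment of $K$ is not tame.* Suppose that $a$ and $b$ are both not tame. If $a$ is heavy, let $B_a$ be its loop. Otherwise choose a move of load four through that loop, and let $B_a$ be the move without the loop. In both cases $B_a$ joins $a^-$ to $a^+$ and has load three. Define $B_b$ likewise.

Take a configuration that contains all loops of $K$ and from which the chosen moves can be made. Along a path in $K$ from $a$ to $b$, put dimers on the odd channels to form one configuration and on the even channels to form another. In the one where $a$ has no dimer, perform the move chosen for $a$, if any. Do the same for $b$. The two configurations differ by $B_a$, $B_b$ and the arcs of the path. This is a single cycle of load six, a contradiction.

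*Elimination of $K$.* Let $M'$ be $M$ with the entries of the arcs of $K$ set to zero, and let $w_v$ be the total weight of the channels of $K$ at $v$. Then $M'$ satisfies the hypotheses on $\mathcal R'$, with $\delta_v+\zeta w_v$ in place of $\delta_v$. By induction it is invertible. Let $R_{uv}$ be the entry of its inverse in position $(u^+,v^-)$. When $R_{vv}\ne0$, put

$$q_v=R_{vv}^{-1}-\zeta w_v.$$

Replacing $\delta_v+\zeta w_v$ by $\delta_v-q_v$ makes $M'$ singular. By induction this value is not in $\delta_v+\overline Q$, so $q_v\in Q^*$. If $v$ is tame, we may mark it heavy in $\mathcal R'$. Induction then gives $\delta_v-q_v\notin Q^*$, and hence $q_v\in Q$.

Let $K$ be a block, so that $R_{uv}=0$ for distinct $u,v\in K$. A nonzero null vector $x$ of $M$ cannot vanish on $K$, and it satisfies $x_v=R_{vv}\sum_{uv\in K}w_{uv}x_u$ there. By (4.1),

$$\sum_{v\in K,\ x_v\ne0}q_v|x_v|^2\in-\overline Q.$$

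All $q_v$ lie in $Q$ except possibly one, which lies in $Q^*$. The sum is therefore in $Q^*$, a contradiction.

Let $K$ be an inner channel of weight $w$, with active arc $a\to b$. Lemma 2.2 iii) gives $R_{ba}=0$, so

$$\det M=\det M'\,\big(1-wR_{ab}-w^2R_{aa}R_{bb}\big). \tag{4.2}$$

Suppose that $b$ is tame. Restore only the arc $a\to b$ to $M'$, and subtract $w^2R_{bb}$ from the loop entry of $a$. Both changes lie in one column, so the new matrix also has determinant (4.2).

Its parameter at $a$ is $\delta_a+(w\zeta-w^2R_{bb})$. The term in parentheses lies in $\overline Q$. This is clear if $R_{bb}=0$. Otherwise it equals $q_b|wR_{bb}|^2$ plus $w$ times (4.1) at $(1,wR_{bb})$. The new matrix has fewer live channels, so it is nonsingular by induction. If $a$ is tame instead, modify the loop of $b$ in the same way; the two changes then lie in one row. ∎

**Proof of Theorem 2.1 for $l=p$.** Necessity is Section 3. For sufficiency, take $z=r\zeta$ with $r>\rho(A)$ and $|\zeta|=1$.

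Let $A^\circ$ be $A$ with the one-way flows deleted. These lie on no cycle, so $\rho(A^\circ)=\rho(A)$. The vector $d=(rI-A^\circ)^{-1}\mathbf 1$ is positive and satisfies $A^\circ d<rd$.

Put $D=\operatorname{diag}(d)$ and consider $D(zI-A)D/r$ on $\mathcal B_1$. Its channel weights are symmetric. The inequality $A^\circ d<rd$ makes each $\delta_v$ a positive multiple of $\zeta-t$ with $0\le t<1$. Proposition 4.1, with no heavy compartments, shows that the part formed by the stages with loops is nonsingular.

The other stages are separate components of $\mathcal B_1$. Each contributes a factor that is independent of $z$ and is a nonzero polynomial in $A$. These factors are nonzero for almost all $A$, and for all $A$ under (C2). Since $\rho(A)<1$, both statements follow. ∎

## 5. Non-square Systems

For a set $X$ of columns of $M$, let $\partial X$ be the set of rows adjacent to it in $\mathcal B$. A matching that covers all columns contains a linking. Conversely, a linking whose paths are stopped at their first sensor extends by loops to such a matching. Thus, without a linking, every $z$ is a zero. With one, $|\partial X|\ge|X|$ for every $X$.

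In the latter case, submodularity shows that the sets with $|\partial X|=|X|$ are closed under union. Let $X$ be the largest. Then $Y^*=(U\cup\partial X)\setminus X$ has $p$ elements and is a bottleneck cutting off $X$.

Conversely, if a bottleneck $S$ cuts off $X_S$, then $U\subseteq X_S\cup S$ and $\partial X_S\subseteq(X_S\cup S)\setminus U$. Hence $|\partial X_S|=|X_S|$ and $X_S\subseteq X$. This justifies the definition of the core. After reordering,

$$M(z)=\begin{bmatrix}M_1(z)&*\\0&M_2(z)\end{bmatrix}, \tag{5.1}$$

where $M_1$ is the square matrix of the core. By maximality of $X$, every nonempty set of columns of $M_2$ meets more rows of $M_2$ than it has columns.

**Lemma 5.1.** *For almost every $A$, the matrix $M_2(z)$ has full column rank for all $z\in\mathbb C$.*

**Proof.** The exceptional set is semialgebraic, so it suffices to show that it has no interior. Otherwise, semialgebraic selection gives smooth functions $z(A)$ and $x(A)\ne0$ on an open set, with $M_2(z)x=0$ and with $x$ of constant support.

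Restrict $M_2$ to this support and the rows it meets. The restriction has more rows than columns and is rank deficient, so its left null space has dimension at least two. Choose a left null vector $y\ne0$ with $\sum_vy_vx_v=0$, extending both vectors by zero. Differentiating $M_2(z)x=0$ and multiplying by $y^{\rm T}$ gives $y^{\rm T}(dA)x=0$ for every variation $dA$.

Varying $A_{vv}$ gives $y_vx_v=0$. Now let $u\to v$ be an arc with $x_u\ne0$, so that $y_u=0$. Varying its coefficient gives $y_vx_u=0$, or $y_vx_u+y_ux_v=0$ for a channel. In either case $y_v=0$. Hence $y=0$, a contradiction. ∎

**Proof of Theorem 2.1 ii).** By (5.1), every zero of the core is a zero of the network. By Lemma 5.1, the converse holds for almost every $A$. Restriction to the core is a coordinate projection of $\mathcal A$ onto the coefficient set of the core, and it does not increase the spectral radius. The result follows from the square case. ∎

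For non-square networks, the exceptional coefficients can be hard to detect.

**Proposition 5.1.** *Deciding whether every $A\in\mathcal A$ is strongly detectable is coNP-hard when $l$ and $p$ are unrestricted.*

**Proof.** It is coNP-complete to decide whether every real matrix with a given sign pattern has independent columns [22]. For each column $j$, create inputs $j,j'$ and a sensor joined to both by channels. For each row, create a sensor joined to $j$ where the entry is positive and to $j'$ where it is negative.

The matrix $M$ is then real and independent of $z$. The first group of sensors forces $x_{j'}=-c_jx_j$ with $c_j>0$. Hence $M$ has a nonzero null vector for some $A$ exactly when some matrix with the given pattern has one. ∎

## 6. Examples

### 6.1 One Input

**Corollary 6.1.** *Consider a connected network consisting of channels, with one input $u$ and one sensor $y$. Let $u=c_0,c_1,\dots,c_m=y$ be the compartments on every path from $u$ to $y$, in order. Every $A$ is strongly detectable if and only if, for each $i$, the paths from $c_{i-1}$ to $c_i$ have a common length of at most three. With several sensors, the same test applied to the core decides strong detectability for almost every $A$.*

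**Proof.** Unequal lengths violate (C1). If a common length exceeds three, Menger's theorem gives two internally disjoint paths from $c_{i-1}$ to $c_i$. They define a move with at least six loops.

Conversely, (2.2) factors over the segments, apart from the characteristic polynomial of $A[V\setminus\{c_0,\dots,c_m\}]$. By Cramer's rule, each factor is a positive combination of products of $j$ diagonal resolvent entries of symmetric principal submatrices. Here $j\le2$ is the common number of interior compartments. For $|z|\ge1$ these entries lie in one open sector of angle $\pi/2$, so the factor cannot vanish. The last claim follows from Theorem 2.1, since (C2) is automatic for $p=1$. ∎

For example, consider a ring with its input and sensor in different compartments. It passes the test only if it has four or six compartments and the two are opposite.

### 6.2 Several Inputs

A square network on a tree has at most one linking $P$, since the edge sets of two linkings differ by a subgraph with even degrees. If $P$ exists, (2.2) shows that the zeros are the eigenvalues of $A[V\setminus P]$.

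The six-compartment chain of [1], with inputs $1,6$ and sensors $2,5$, is described there as having no zeros. In fact compartments $3,4$ contribute two. For the conservation equations of [1] with $\alpha=\beta=0.1$, they are $0.6$ and $0.8$, so the filter converges asymptotically.

Now take two six-compartment rings. The first has routes $u_1aby_1$ and $u_1a'b'y_1$, and the second has routes $u_2cdy_2$ and $u_2c'd'y_2$. Each is strongly detectable for all coefficients. Join them by one channel $ac$. No linking uses it, so (C1) and (C2) still hold.

However, compare the two primed routes, together with the dimer $ac$, against the two unprimed routes. They differ by a single cycle with loops at $b,d,a',b',c',d'$. Thus (C3) fails, and for an open set of coefficients no filter converges at any delay.

## 7. Relationship with the Delayed Unbiased Filter

For $l=p$, the filter of [1] requires $CA^jH=0$ for $j<r$ and $CA^rH$ invertible. Its error matrix is $A-H(CA^rH)^{-1}CA^{r+1}$. The nonzero eigenvalues of this matrix are invariant zeros [1, Lemma 2.2].

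**Corollary 7.1.** *Consider a square network in which every path from $U$ to $Y$ has at least $r$ arcs and some linking has length $pr$. The filter of [1] with delay $r$ exists and is asymptotically unbiased for every $A\in\mathcal A$ if and only if (C1)–(C3) hold. Its error matrix then has spectral radius at most $\rho(A)$.*

**Proof.** The distance assumption gives $CA^jH=0$ for $j<r$. Comparing leading coefficients in (2.2) shows that $\det(CA^rH)$ is, up to sign, the signed sum of the weights of the shortest linkings. Under (C1) and (C2) this is nonzero. Theorem 2.1 i) now gives the eigenvalue bound, and also the converse. ∎

## 8. Remarks

Since the error dynamics of these filters are linear, zero-mean process and sensor noise do not affect the convergence of the mean error.

The proof uses symmetric exchange and the absence of one-way recirculation. We make no claim for general directed compartmental networks.

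Failure of (C1)–(C3) is certified by two configurations or by the absence of a linking. The square problem therefore belongs to coNP, although it quantifies over all real coefficients. We leave open whether it can be decided in polynomial time.

## 9. Conclusions

For the compartmental networks of Definition 2.1, we determined when the placement of inputs and sensors alone guarantees a convergent delayed filter. The results are:

1. Necessary and sufficient graph conditions for square networks, valid for all coefficients.
2. Necessary and sufficient graph conditions for non-square networks, valid for almost all coefficients.
3. The bound $|z|\le\rho(A)$ on the zeros in both cases, with the same quantifiers.
4. coNP-hardness of the non-square question for all coefficients.
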